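\documentclass[12pt]{amsart}
\usepackage{fullpage,amsthm,amsmath,amssymb,xcolor,hyperref,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\definecolor{defblue}{rgb}{0.1,0.1,0.7}
\newcommand{\defi}[1]{\textcolor{defblue}{\emph{#1}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ch}{ch}
\newenvironment{algo}[1]{\begin{mdframed}\refstepcounter{theorem}\textbf{Algorithm \thetheorem} \emph{(#1)}.}{\end{mdframed}}

\title{Set Selection with Uncertain Weights: Fixed Worst Cases and Series-Parallel Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In set selection with interval weights, the cheapest non-adaptive query is determined by the thresholds of inclusion and exclusion of D\"urr, Merino, Soto, and Verschae. Each threshold is attained at one of exponentially many extreme realizations. We ask for which set systems this realization can be chosen before the intervals are known, and call them \emph{unate}.

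We classify the unate systems whose affine hull is not a product. Up to complementing elements, they are exactly the series-parallel compositions of generalized polymatroids. Their minimum cost admissible queries can be found in polynomial time from an optimization oracle alone.

For arbitrary unate systems, we show that every face of the polytope spans the circulation space of a series-parallel graph, although no single tree need describe the whole system. In particular, the polytope is box-totally dual integral. This is a common generalization of the corresponding theorems for matroids, distributive lattices, and stable sets of parity graphs. We also determine all systems in which two realizations yield every threshold, as they do for spanning trees.
\end{abstract}

\maketitle

\section{Introduction}

We consider set selection with interval weights, following D\"urr, Merino, Soto, and Verschae~\cite{DMSV}. A \defi{set system} is a nonempty collection $\cF\subseteq 2^E$ of \defi{feasible sets} on a finite ground set $E$, and we want a feasible set of minimum weight. The weight of $e\in E$ is only known to lie in $I_e=[\ell_e,h_e]$. A \defi{realization} picks one weight from each interval. For $H\subseteq E$, the \defi{extreme realization} $w^H$ picks $h_e$ on $H$ and $\ell_e$ elsewhere.

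\subsection{Thresholds and queries}

Let $\OPT^{-e}(w)$ be the least weight of a feasible set avoiding $e$. Let $\OPT^{+e}(w)$ be the least value of $w(S-e)$ over feasible sets $S$ containing $e$. The \defi{threshold}
\[
T_e(w):=\OPT^{-e}(w)-\OPT^{+e}(w)
\]
does not depend on $w_e$, and is the weight at which $e$ leaves the optimum. Its minimum $T_e^+$ and maximum $T_e^-$ over all realizations are the \defi{thresholds of inclusion} and \defi{exclusion}. Statements about thresholds always refer to elements that lie in some but not all feasible sets.

A set $Q\subseteq E$ is an \defi{admissible query} if, whatever weights are revealed on $Q$, some feasible set is optimal for all remaining realizations. It is shown in~\cite{DMSV} that the admissible queries are the supersets of
\begin{equation}\label{eq:query}
Q^*:=\{e\in E\mid \ell_e<h_e,\ T_e^+<h_e,\ \ell_e<T_e^-\}.
\end{equation}
Thus the thresholds give an admissible query of minimum cost, for any query costs.

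\subsection{Fixed worst cases}

The same paper observes that $T_e$ is monotone in each single weight, so both thresholds are attained at extreme realizations. The direction of monotonicity may depend on the other weights, and finding the right extreme realization is NP-hard for shortest paths and bipartite perfect matchings. For spanning trees there is nothing to search for, since $T_e^+=T_e(\ell)$ and $T_e^-=T_e(h)$. This suggests the following question.

\begin{quote}
\emph{For which set systems can the realization attaining a threshold be chosen without looking at the intervals?}
\end{quote}

Formally, we call $\cF$ \defi{unate} if for every $e$ there is a set $H_e$ such that $T_e^+=T_e(w^{H_e})$ for all choices of intervals. The name is borrowed from Boolean functions. The definition allows a different realization for each element, and requires no relation between them.

\subsection{Our contribution}

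Let $P:=\conv\{\chi_S\mid S\in\cF\}$, where $\chi_S$ is the characteristic vector of $S$. We say that $\cF$ is \defi{linked} if $|E|\ge2$ and the affine hull of $P$ is not a product over a partition of $E$ into two nonempty parts. Spanning trees, $s$-$t$ paths in acyclic digraphs, and bipartite perfect matchings are all linked when the graph is 2-connected and every edge is used by some solution. Our main result answers the question for linked systems.

\begin{itemize}
\item A linked system is unate if and only if, after complementing some elements, it is a series-parallel composition of generalized polymatroids (see Theorem~\ref{thm:linked}).
\item For these systems, an optimization oracle suffices to compute all thresholds and a minimum cost admissible query in polynomial time (see Theorem~\ref{thm:algorithm}).
\end{itemize}

The next results hold for all set systems.

\begin{itemize}
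\item If $\cF$ is unate, then every face of $P$ spans a translate of the circulation space of a digraph with no $K_4$ minor (see Theorem~\ref{thm:faces}).
\item If $\cF$ is unate, then $P$ is box-totally dual integral (box-TDI). When $P$ is full-dimensional, its facet inequalities have coefficients in $\{0,\pm1\}$ and already form a box-TDI system (see Theorem~\ref{thm:tdi}).
\item Two fixed realizations give all thresholds if and only if, after complementing some elements, $\cF$ is the product of a generalized matroid and a lattice of sets (see Theorem~\ref{thm:two}).
\end{itemize}

For unate systems that are not linked, our description is face by face, and we do not give a construction of all of them. We prove that neither the classification nor the oracle algorithm extends to them (see Theorem~\ref{thm:wild} and Observation~\ref{obs:oracle}).

Finally, we identify the graphs for which stable sets, matchings, and paths are unate. For stable sets they are the parity graphs. Theorem~\ref{thm:tdi} therefore contains the box-perfectness of parity graphs, which was conjectured by Cameron and Edmonds and proved by Ding, Zang, and Zhao~\cite{DZZ}. It also contains the box-total dual integrality of matroid polytopes~\cite{Edm}.

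\subsection{Further related work}

\textbf{Interval weights.} Fixed extreme realizations have been used to decide whether an element is possibly or necessarily optimal, for matroids~\cite{KZ} and for series-parallel project networks~\cite{FGD}. These results give sufficient conditions, whereas we are mainly concerned with necessary ones.

\textbf{Network flows.} Duffin~\cite{Duf} showed that a graph has no $K_4$ minor exactly when any two edges have the same relative orientation in all cycles through both. Gale and Politof~\cite{GP} and Granot and Veinott~\cite{GV} used relative orientations to determine which arcs are substitutes or complements in flow problems. There the network is given. Theorems~\ref{thm:faces} and~\ref{thm:linked} are converses in which the network is recovered from an arbitrary set system. Flows with polymatroid constraints appear in the work of Lawler and Martel~\cite{LM}.

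\textbf{Indivisible goods.} Reading substitutes and complements from edge directions, as we do in Section~\ref{sec:prelim}, is standard in demand theory~\cite{BK}. The case in which all pairs are substitutes is well understood~\cite{FY}, as is its variant with two groups of goods~\cite{SY}. The case of complements is the theory of supermodularity~\cite{Top}. The mixed condition in Theorem~\ref{thm:signs} is called consistency by Jagadeesan and Teytelboym~\cite{JT}. They note that it is too weak for the existence of market equilibria, and strengthen it to a condition on bundles that corresponds to total unimodularity of the edge directions. To our knowledge, the structure forced by the weaker condition had not been determined.

\section{Threshold preliminaries}\label{sec:prelim}

We first express unateness in terms of the edges of $P$, and then fix some terminology.

\subsection{Substitutes and complements}

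An \defi{exchange} is a vector $d=\chi_S-\chi_{S'}$, where $\chi_S$ and $\chi_{S'}$ are adjacent vertices of $P$. Distinct elements $e,f$ are \defi{complements} if $d_ed_f=1$ for some exchange $d$. They are \defi{substitutes} if $d_ed_f=-1$ for some exchange $d$.

\begin{lemma}\label{lem:gradient}
The gradients of the linear pieces of $T_e:\RR^{E-e}\to\RR$ are exactly the vectors $(-d_f)_{f\ne e}$, where $d$ is an exchange with $d_e=1$.
\end{lemma}
\begin{proof}
Outside finitely many hyperplanes, $\OPT^{+e}$ and $\OPT^{-e}$ are attained by unique sets $S^+$ and $S^-$. The gradient there is $(-d_f)_{f\ne e}$ for $d=\chi_{S^+}-\chi_{S^-}$. Setting $w_e=T_e(w)$ makes $S^+$ and $S^-$ the only optimal sets, so $d$ is an exchange. Conversely, given an exchange $\chi_{S^+}-\chi_{S^-}$ with $e\in S^+\setminus S^-$, take weights for which these are the only optimal sets. They remain the unique constrained optima for all nearby weights.
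\end{proof}

\begin{theorem}\label{thm:signs}
A set system is unate if and only if no two elements are both substitutes and complements. In that case, if $C_e$ is the set of complements of $e$, then
\[
T_e^+=T_e(w^{C_e})\qquad\text{and}\qquad T_e^-=T_e(w^{E\setminus C_e}).
\]
\end{theorem}
\begin{proof}
Suppose that $w^H$ attains $T_e^+$ for all intervals. Take short intervals of positive length whose product lies in one linear piece of $T_e$. Doing this for every piece, Lemma~\ref{lem:gradient} shows that $H$ contains every complement of $e$ and no substitute of $e$.

Conversely, suppose that no pair is of both kinds. The function $T_e$ is continuous and piecewise linear. By Lemma~\ref{lem:gradient}, it is non-increasing in the weights of $C_e$ and non-decreasing in all others. Both formulas follow.
\end{proof}

The same proof shows that defining unateness through $T_e^-$ gives the same class. For a unate system, the \defi{sign} $\sigma(e,f)$ is $1$ for complements, $-1$ for substitutes, and $0$ otherwise. A vector $c\in\{0,\pm1\}^E$ is \defi{coherent} if $c_ec_f=\sigma(e,f)$ for all distinct $e,f\in\supp c$. Every exchange is coherent.

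One value of $T_e$ costs two optimizations, with $w_e$ very small and very large. Hence, once the signs are known, $4|E|$ optimizations give all thresholds.

\subsection{Operations and circuits}

A \defi{face} of $\cF$ consists of the feasible sets on a face of $P$. For $A\subseteq E$, the \defi{projection} onto $A$ is $\{S\cap A\mid S\in\cF\}$, and the \defi{twist} by $A$ is $\{S\sd A\mid S\in\cF\}$.

\begin{lemma}\label{lem:minors}
Faces, projections, and twists of a unate system are unate. Every nonzero sign of a face or projection agrees with the sign in $\cF$.
\end{lemma}
\begin{proof}
Edges of a face are edges of $P$. Every edge of a linear image of a polytope is parallel to the image of an edge, since its preimage is a face that is not mapped to a point. Finally, a twist negates the same coordinates in all exchanges.
\end{proof}

For a polytope $R$, let $L(R)$ be the linear space parallel to its affine hull. It is spanned by the edge directions of $R$. A \defi{circuit} of a linear space $L\subseteq\RR^E$ is a nonzero vector of $L$ with inclusion-minimal support. Every $x\in L$ is a sum of circuits supported in $\supp x$. The supports of the circuits are the circuits of a matroid $M(L)$, whose connected components we call \defi{blocks}. Two elements share a block exactly when some circuit contains both. Thus $\cF$ is linked exactly when $|E|\geq2$ and $L(P)$ has one block. We refer to~\cite{Oxl} for matroid terminology.

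A (bounded) \defi{generalized polymatroid} is a polytope in which every edge is parallel to some $\chi_e$ or $\chi_e-\chi_f$; see~\cite{Fuj} for equivalent definitions. A set system with such a polytope is a \defi{generalized matroid}.

\section{From exchanges to circuits}

Unateness is a condition on the one-dimensional faces of $P$. In this section we show that it controls the faces of all dimensions.

\subsection{Faces are series-parallel}

The following lemma is the main step. Projections reduce it to the case in which $P$ spans a hyperplane, and the facets then force $P$ to be a matroid base polytope.

\begin{lemma}\label{lem:circuits}
If $\cF$ is unate and $R$ is a face of $P$, then every circuit of $L(R)$ is a multiple of a coherent vector.
\end{lemma}
\begin{proof}
We use induction on $|E|+\dim P$. By Lemma~\ref{lem:minors} and induction, the claim holds for proper faces. Let $c$ be a circuit of $L:=L(P)$, and let $e,f\in\supp c$ be distinct. We must show that $c_f=\sigma(e,f)c_e$.

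\emph{Reduction to a hyperplane.} For $g\notin\{e,f\}$, let $\pi_g$ drop coordinate $g$. If $\pi_g(c)$ is a circuit of $\pi_g(L)$, we are done by induction. This is always the case when $g\in\supp c$. So we may assume that $\supp c=\{e,f\}$ and that no $\pi_g(c)$ is a circuit.

Then, for every $g\notin\{e,f\}$, the space $L$ has a vector with support $\{e,g\}$ or $\{f,g\}$. Subtracting a multiple of $c$, we may take the support to be $\{e,g\}$. Together with $c$, these are $|E|-1$ independent vectors. Since $\chi_e\notin L$, we get
\[
L=\{x\mid a\cdot x=0\}
\]
for a vector $a$ with no zero entry. After a twist, we may assume that $a>0$.

\emph{The classes of a facet.} Let $d$ be any exchange. We claim that $d=\chi_g-\chi_h$ for some $g,h$. As $P$ is bounded, it has a facet $R$ with $d\notin L(R)$. Write $L(R)=\{x\mid a\cdot x=b\cdot x=0\}$, and partition $E$ into classes according to the ratio $b_g/a_g$. There are at least two classes. The induction hypothesis for $R$ gives two facts.
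\begin{itemize}
\item If $g,h$ are in the same class, then $a_h\chi_g-a_g\chi_h$ is a circuit of $L(R)$. Hence $a_g=a_h$ and $\sigma(g,h)=-1$.
\item If $g,h,k$ are in three different classes, then they support a circuit of $L(R)$. Its entries have equal absolute values and it is orthogonal to $a$. If $a_k$ is the largest of $a_g,a_h,a_k$, it follows that $a_k=a_g+a_h$ and that $\chi_g+\chi_h-\chi_k$ is coherent.
\end{itemize}
Four classes with $a$-values $\alpha\le\beta\le\gamma\le\delta$ would give $\gamma=\alpha+\beta=\delta=\alpha+\gamma$, which is impossible.

Suppose that there are three classes. By the two facts, the sign of a pair depends only on its classes. If $d$ has two nonzero entries in one class, they are opposite. Any third element has the same sign with both, so $d$ has no further nonzero entry, and $d\in L(R)$. Otherwise $d$ meets each class at most once. By coherence, $d$ or $-d$ is then obtained from some $\chi_g+\chi_h-\chi_k$ as above by possibly omitting terms. Since $a\cdot d=0$, no term is omitted, and again $d\in L(R)$. Both cases contradict the choice of $R$.

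Hence there are two classes. Now $L(R)$ consists of the vectors that sum to zero on each class. Since $d\in L\setminus L(R)$, both sums are nonzero for $d$. The nonzero entries of $d$ in a class are pairwise opposite, so each class contains exactly one. As $a\cdot d=0$, the claim follows.

\emph{Conclusion.} A 0/1 polytope whose edges all have the form $\chi_g-\chi_h$ is the base polytope of a matroid~\cite{GGMS}. Here the matroid is connected, because $\dim P=|E|-1$. Take a circuit $C$ of this matroid through $e$ and $f$, and extend $C-f$ to a basis $B$. Then $B+f-e$ is an adjacent basis. Thus $\chi_e-\chi_f$ is an exchange, which gives $\sigma(e,f)=-1$ and $c_f=-c_e$.
\end{proof}

The lemma is not a statement about edge directions alone. The parallelepiped generated by $(1,1,0,1)$, $(1,0,1,1)$, and $(0,1,1,1)$ has no two coordinates that move oppositely along an edge. Yet it spans the hyperplane $x_1+x_2+x_3=2x_4$, which has the circuit $(2,0,0,1)$.

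We now use two classical results; see~\cite{Oxl}. First, if all circuits of $L$ are multiples of $\{0,\pm1\}$-vectors, then $M(L)$ is regular and determines $L$ up to negating coordinates (Tutte, Camion). Second, a binary matroid with no $M(K_4)$ minor is the cycle matroid of a graph with no $K_4$ minor (Brylawski). Graphs in these statements may have loops and parallel edges.

\begin{theorem}\label{thm:faces}
If $\cF$ is unate and $R$ is a face of $P$, then $L(R)$ is the space of circulations of a digraph with arc set $E$ and no $K_4$ minor.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:circuits} and the two results above, it suffices to exclude an $M(K_4)$ minor of $M(L(R))$. Minors arise by setting coordinates to zero and by projecting. Every circuit of the resulting space is a restriction of a circuit of $L(R)$. An $M(K_4)$ minor would therefore give an orientation of $K_4$ in which all signed cycles are coherent. But the cycles $1234$ and $1243$ traverse the edge $12$ in the same direction and the edge $34$ in opposite directions.
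\end{proof}

\subsection{Total dual integrality}

A rational system $Ax\le b$ is \defi{TDI} if the dual of $\max\{w\cdot x\mid Ax\le b\}$ has an integral optimum for every integral $w$ for which the maximum is finite. It is \defi{box-TDI} if this remains true after adding arbitrary rational bounds on the variables. A polytope is box-TDI if it has such a description.

Chervet, Grappe, and Robert~\cite{CGR} proved that a rational polytope is box-TDI if and only if the affine hull of each face is defined by equations with a totally unimodular matrix. Cook~\cite{Coo} proved that every TDI description of a box-TDI polytope is box-TDI.

\begin{theorem}\label{thm:tdi}
If $\cF$ is unate, then $P$ is box-TDI. If $P$ is also full-dimensional, then every facet inequality can be written as $a\cdot x\le b$ with $a\in\{0,\pm1\}^E$ and
\begin{equation}\label{eq:facet}
a_ea_f=-\sigma(e,f)\qquad\text{for all distinct } e,f\in\supp a,
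\end{equation}
and these inequalities form a box-TDI system.
\end{theorem}
\begin{proof}
Incidence matrices of digraphs are totally unimodular, so the first statement follows from Theorem~\ref{thm:faces}. Let $P$ be full-dimensional and let $a$ be normal to a facet $R$. For distinct $e,f\in\supp a$, the vector $a_f\chi_e-a_e\chi_f$ is a circuit of $L(R)$. Lemma~\ref{lem:circuits} gives $|a_e|=|a_f|$ and, after scaling, \eqref{eq:facet}. For an exchange $d$, the nonzero products $a_ed_e$ are therefore pairwise opposite. Hence $|a\cdot d|\le1$.

By Cook's theorem, it remains to prove that the system is TDI. Put $m(w):=\max_{x\in P}w\cdot x$. Given an integral $w\ne0$, choose a facet $a\cdot x\le b$ containing the optimal face, and an optimal vertex $x^*$. Let $d$ be an exchange leaving $x^*$. If $w\cdot d=0$, the edge lies in the optimal face, so $a\cdot d=0$. Otherwise $w\cdot d\le-1$. In both cases $(w-a)\cdot d\le0$. Thus $x^*$ is optimal for $w-a$, and $m(w)=m(w-a)+b$.

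Replace $w$ by $w-a$ and repeat. For a fixed interior point $p$, the nonnegative quantity $m(w)-w\cdot p$ drops by $b-a\cdot p>0$ in each step. There are finitely many facets, so we reach $w=0$. The facets used, counted with multiplicity, are an integral optimal dual solution.
\end{proof}

\begin{corollary}\label{cor:down}
Let $\cF$ be unate, closed under subsets, and contain all singletons. Then $P$ has the following box-TDI description: $x\ge0$, and $x(A)\le r(A)$ for every $A$ whose feasible subsets form a matroid, where $r(A)$ is its rank.
\end{corollary}
\begin{proof}
Facets other than $x_e\geq0$ have nonnegative normals. By~\eqref{eq:facet}, each such normal is $\chi_A$ for a set $A$ of pairwise substitutes. Let $A'\subseteq A$. On the face of feasible subsets of $A'$, the only exchanges that increase cardinality are unit vectors. So every maximal feasible subset of $A'$ is maximum, and the feasible subsets of $A$ form a matroid. The stated system thus consists of the facet inequalities and further valid inequalities.
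\end{proof}

\section{From networks to unate systems, and back}

In this section we classify the linked unate systems. A \defi{network} on $E$ is a rooted tree with leaf set $E$ whose inner nodes are marked \defi{series} or \defi{parallel}. We write $\ch(v)$ for the children of $v$. Each child $u$ of a series node carries an integer $\beta_u$. Each parallel node $v$ carries an integral generalized polymatroid $Q_v\subseteq\RR^{\ch(v)}$.

A \defi{flow} assigns a real number $z_v$ to every node so that
\begin{itemize}
\item $0\le z_e\le1$ for every leaf $e$,
\item $z_u=z_v+\beta_u$ for every series node $v$ and every $u\in\ch(v)$,
\item $z_v=\sum_{u\in\ch(v)}z_u$ and $(z_u)_{u\in\ch(v)}\in Q_v$ for every parallel node $v$.
\end{itemize}
We only consider networks that have a flow. The \defi{system of the network} consists of the sets $S$ for which $\chi_S$ extends to a flow. For example, a single parallel node gives a generalized matroid. Boxes $Q_v$ give the 0/1 flows of a series-parallel digraph with supplies and capacities.

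\subsection{Networks are unate}

For distinct leaves $e,f$, the \defi{tree sign} is $1$ if their lowest common ancestor is a series node, and $-1$ if it is a parallel node.

\begin{lemma}\label{lem:networks}
The system of a network is unate, and its nonzero signs are the tree signs.
\end{lemma}
\begin{proof}
Let $\tau$ assign $\pm1$ to pairs of coordinates. Call a polytope \emph{$\tau$-tame} if it is integral and, for each face $F$, every circuit of $L(F)$ is a multiple of a $\{0,\pm1\}$-vector $c$ with $c_ic_j=\tau(i,j)$ on its support.

Let $R_1$ be $\tau_1$-tame and $R_2$ be $\tau_2$-tame, with exactly one common coordinate $u$. Let $R\neq\emptyset$ consist of the points whose two restrictions lie in $R_1$ and $R_2$. We claim that $R$ is $\tau$-tame, where $\tau$ extends $\tau_1$ and $\tau_2$ by $\tau(i,j)=\tau_1(i,u)\tau_2(u,j)$.

Take $x$ in the relative interior of a face $F$ of $R$. Let $F_1,F_2$ be the smallest faces containing its restrictions. Then $L(F)$ consists of the vectors whose restrictions lie in $L(F_1)$ and $L(F_2)$. Let $c$ be a circuit of $L(F)$. If $c_u=0$, it lives on one side and is a circuit there. If $c_u\ne0$, the support of each restriction contains a circuit through $u$. These two circuits can be scaled to agree with $c$ at $u$, and by minimality they combine to $c$. In both cases $c$ has the required form.

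If $x$ is a vertex, then $L(F)=\{0\}$. So neither $L(F_i)$ has a nonzero vector vanishing at $u$, and one of them, say $L(F_1)$, is $\{0\}$. Then $F_1$ is a vertex and $x_u$ is an integer. The face $F_2$ is a vertex, or an edge with a $\{0,\pm1\}$-direction that is nonzero at $u$. Either way $x$ is integral, which proves the claim.

The polytope of all flows is obtained by gluing one polytope per node in this way. A leaf contributes $[0,1]$. A series node contributes a sufficiently long integral segment with direction $(1,\dots,1)$, which is tame with $\tau=1$. A parallel node $v$ contributes $\{(\sum_u y_u,y)\mid y\in Q_v\}$. After negating coordinate $v$, its edges are parallel to differences of unit vectors, and the same then holds for the circuits of any space spanned by edges. So it is tame, with $\tau=1$ between $v$ and a child and $\tau=-1$ between children.

The polytope of flows is therefore tame, and on the leaves $\tau$ is the tree sign. By integrality, its projection onto the leaves is $P$. Every exchange is parallel to the projection of an edge, and so obeys the tree signs.
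\end{proof}

\subsection{Linked unate systems are networks}

Let $\cF$ be linked and unate, and put $L:=L(P)$. By Theorem~\ref{thm:faces}, $L$ is the circulation space of a 2-connected digraph $G$ with no $K_4$ minor. Fix an arc $r$, from $t$ to $s$. Then $G-r$ is built by series and parallel compositions with terminals $s$ and $t$~\cite{Duf}. After a twist, which reverses arcs, it is oriented from $s$ to $t$.

Take its decomposition tree and join it with the leaf $r$ under a new series root. Merge adjacent inner nodes of the same kind. Every inner node now has at least two children, and the parent of a parallel node is a series node. We count a leaf as lying below itself.

Define linear forms on $\RR^E$ recursively. For a leaf, $z_e(x):=x_e$. For a parallel node, $z_v$ is the sum of the forms of its children. For a series node, $z_v$ is the form of its first child. Flow conservation reads
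\begin{equation}\label{eq:L}
L=\{x\mid z_u(x)=z_v(x)\text{ for every series node $v$ and $u\in\ch(v)$}\}.
\end{equation}
Let $L_v$ be the space of vectors in $L$ that are supported below $v$.

\begin{lemma}\label{lem:tree}
The following statements hold.
\begin{enumerate}
\item[(a)] If $v$ is not the root, then $z_v$ vanishes on $L_v$.
\item[(b)] If $x\in L$ and $z_v(x)=0$, then the part of $x$ below $v$ belongs to $L_v$.
\item[(c)] Every sign $\sigma(e,f)$ equals the tree sign.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $x\in L_v$. If the parent of $v$ is a series node, then $z_v(x)$ equals the value at a sibling, which is zero. Otherwise $z_v(x)$ equals the value at the parent, to which the first case applies.

For (b), the part of $x$ below $v$ has the same values as $x$ in the subtree of $v$, and has value zero at all other nodes. So it satisfies~\eqref{eq:L}.

For (c), two arcs with tree sign $1$ lie on a directed cycle through $r$. Two arcs with tree sign $-1$ lie on paths through different children of a parallel node, and these paths form a cycle that traverses the two arcs oppositely. Signed cycles are circuits of $L$, so Lemma~\ref{lem:circuits} applies.
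\end{proof}

The tree describes the equations of $P$. The next lemma shows that it also accounts for the inequalities, since each facet belongs to a single node.

\begin{lemma}\label{lem:local}
Let the linear form $\varphi$ define a facet $R$ of $P$. On $L$, either $\varphi$ is a multiple of $x_r$, or it is a linear combination of the forms $z_u$, $u\in\ch(v)$, for one parallel node $v$.
\end{lemma}
\begin{proof}
Choose a node $v$ such that $\varphi$ is nonzero on $L_v$ but vanishes on $L_u$ for all $u\in\ch(v)$. By Lemma~\ref{lem:tree}(a), $v$ is not a leaf. By Lemma~\ref{lem:tree}(b),
\begin{equation}\label{eq:vanish}
\varphi(x)=0\quad\text{whenever $x\in L_v$ and $z_u(x)=0$ for all $u\in\ch(v)$.}
\end{equation}
If $v$ is a series node, then \eqref{eq:vanish} and Lemma~\ref{lem:tree}(a) force it to be the root. In that case \eqref{eq:vanish} says that $\varphi$ is a multiple of $x_r$ on $L$.

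Let $v$ be parallel, with parent $p$. Choose a circuit $c\in L_v$ with $\varphi(c)\ne0$. The values $z_u(c)$ for $u\in\ch(v)$ sum to zero, and by~\eqref{eq:vanish} they are not all zero. The forms $z_u$ have nonnegative coefficients, so there are leaves $e,f$ below $v$ with $c_e>0>c_f$.

Let $c'$ be any circuit of $L$ that vanishes below $v$. We first show that every $x\in L$ supported in $\supp c\cup\supp c'$ is a combination of $c$ and $c'$. By Lemma~\ref{lem:tree}(b), it suffices to prove that $z_v(x)=0$. Suppose otherwise, and let $u$ be any sibling of $v$. Then $z_u(x)\ne0$, so $c'$ has a nonzero entry below $u$. Since $z_u(c')=z_v(c')=0$, Lemma~\ref{lem:tree}(b) and minimality give $c'\in L_u$. Hence $x\in L_p$ and $z_p(x)\ne0$, so $p$ is the root. We may therefore take $u=r$, and obtain $c'\in L_r=\{0\}$, a contradiction.

Now suppose that $\varphi(c')\ne0$. By the previous paragraph,
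\[
y:=\varphi(c')\,c-\varphi(c)\,c'
\]
is a circuit of $L(R)=L\cap\ker\varphi$. Take $g\in\supp c'$. Then $y_g\ne0$, while $y_e$ and $y_f$ have opposite signs. But $g$ is not below $v$, so $\sigma(g,e)=\sigma(g,f)$ by Lemma~\ref{lem:tree}(c). This contradicts Lemma~\ref{lem:circuits}.

Thus $\varphi$ vanishes on all vectors of $L$ that are zero below $v$. By~\eqref{eq:vanish} and Lemma~\ref{lem:tree}(b), it then vanishes on every $x\in L$ with $z_u(x)=0$ for all $u\in\ch(v)$. The lemma follows.
\end{proof}

\begin{theorem}\label{thm:linked}
A linked set system is unate if and only if it is a twist of the system of a network.
\end{theorem}
\begin{proof}
One direction follows from Lemmas~\ref{lem:minors} and~\ref{lem:networks}. For the other, take the tree constructed above. For a child $u$ of a series node $v$, the form $z_u-z_v$ has a constant integer value on $P$, which we call $\beta_u$. For a parallel node $v$, let $Q_v$ be the image of $P$ under $(z_u)_{u\in\ch(v)}$. It is an integral polytope.

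By induction and Lemma~\ref{lem:tree}(c), each form is $z_v(x)=x(K_v)$ for a set $K_v$ of pairwise substitutes below $v$. For parallel $v$, the sets $K_u$ with $u\in\ch(v)$ partition $K_v$. An exchange has at most two nonzero entries in $K_v$, and two such entries are opposite. Its image is therefore $0$, $\pm\chi_u$, or $\chi_u-\chi_{u'}$. So $Q_v$ is a generalized polymatroid, and we have a network.

Every $x\in P$ extends to the flow $(z_v(x))_v$. Conversely, a flow with leaf values $x$ equals $(z_v(x))_v$, because first children have offset zero. By~\eqref{eq:L}, $x$ lies in the affine hull of $P$. On this hull, Lemma~\ref{lem:local} rewrites each facet inequality as $x_r\ge0$, as $x_r\le1$, or as a valid inequality for some $Q_v$. Hence $x\in P$.
\end{proof}

Together with Lemma~\ref{lem:minors}, this describes the local pieces of every unate system.

\begin{corollary}
Let $\cF$ be unate, let $R$ be a face of $P$, and let $A$ be a block of $L(R)$ with $|A|\ge2$. The projection of this face onto $A$ is a twist of the system of a network.
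\end{corollary}

\subsection{Computing queries}

For a linked system, the signs can be read from the affine hull. So they need not be part of the input.

\begin{algo}{Queries for linked unate systems}\label{alg:query}
\begin{enumerate}
\item Compute $L=L(P)$.
\item For each pair $e,f$, find a circuit $c$ of $L$ containing both, and set $\sigma(e,f)\gets c_f/c_e$.
\item Evaluate all thresholds by Theorem~\ref{thm:signs}.
\item \emph{Return} the set $Q^*$ of~\eqref{eq:query}, together with all elements of negative cost.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:algorithm}
Given rational intervals and an oracle that returns a minimum weight set of a linked unate system, Algorithm~\ref{alg:query} finds a minimum cost admissible query in polynomial time, using $O(|E|^2)$ oracle calls.
\end{theorem}
\begin{proof}
Correctness follows from Lemma~\ref{lem:circuits} and Theorem~\ref{thm:signs}. For the first step, keep the span $L_0$ of the differences of the feasible sets found so far. Minimize and maximize each vector in a basis of $L_0^\perp$. This either enlarges $L_0$ or proves that $L_0=L$.

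For the second step, delete elements of $M(L)$ as long as $e$ and $f$ stay in a common block, which Gaussian elimination can test. The remaining elements are the support of a circuit through both.
\end{proof}

\section{Systems that need not be linked}

We first settle the case in which all elements share their worst cases. We then show why the previous section needs its hypothesis.

\subsection{Two realizations}

We say that $\cF$ has \defi{common worst cases} if there are $H,H'\subseteq E$ with the following property. For each $e$, one of $w^H,w^{H'}$ attains $T_e^+$ for all intervals, and the other attains $T_e^-$ for all intervals. A \defi{lattice} is a set system closed under union and intersection. The \defi{product} of two systems on disjoint, possibly empty, ground sets consists of the unions of one feasible set from each.

\begin{theorem}\label{thm:two}
A set system has common worst cases if and only if it is a twist of the product of a generalized matroid and a lattice.
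\end{theorem}
\begin{proof}
Twisting by $A$ and negating the weights on $A$ changes each $T_e$ at most by a sign, and turns $w^H$ into $w^{H\sd A}$. So the property is invariant under twists.

A generalized matroid has no complements. A lattice has no substitutes, since $\chi_S+\chi_{S'}=\chi_{S\cap S'}+\chi_{S\cup S'}$ shows that adjacent sets are nested. Each exchange of a product lies in one factor. By Theorem~\ref{thm:signs}, the sets $H=\emptyset$ and $H'=E$ work for the product.

Conversely, twist so that $H=\emptyset$. If $\ell$ always attains $T_e^+$, then $e$ has no complement, as in the proof of Theorem~\ref{thm:signs}. If $\ell$ always attains $T_e^-$, then $e$ has no substitute. So $E$ splits into a set $A$ of elements without complements and a set $B$ of elements without substitutes. No exchange meets both.

Let $S,S'$ be feasible. Choose $w_A\in\RR^A$ uniquely minimized over $2^A$ by $S\cap A$, and $w_B\in\RR^B$ uniquely minimized over $2^B$ by $S'\cap B$. A vertex of $P$ minimizing $(w_A,w_B)$ has no improving edge for $(w_A,0)$ or for $(0,w_B)$, so it minimizes both. Hence $(S\cap A)\cup(S'\cap B)$ is feasible, and $\cF$ is a product.

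In the factor on $A$, the nonzero entries of an exchange are pairwise opposite, so it is a generalized matroid. In the factor on $B$, every exchange is nonnegative or nonpositive. Given feasible sets $S,S'$ of this factor, let $U$ be a largest feasible subset of $S\cup S'$. On the face of subsets of $S\cup S'$, all edges leaving $\chi_U$ are nonpositive. These edges generate a cone containing the face, so $U\supseteq S\cup S'$. Intersections are symmetric.
\end{proof}

\subsection{Arbitrary signs}

On any $n$ given elements, tree signs and twists produce only $2^{O(n\log n)}$ patterns. By Lemma~\ref{lem:networks}, the next theorem therefore gives unate systems that are not twists of networks.

\begin{theorem}\label{thm:wild}
Every $\pm1$ matrix occurs as $(\sigma(e,f))_{e\in A,f\in B}$ for disjoint sets $A,B$ in some unate system.
\end{theorem}
\begin{proof}
Let $A$ index the rows. Append columns to make the rows distinct. Then replace each column by three copies and three negated copies, and let $N$ index the resulting columns. Let $S_i\subseteq N$ be the positions of $+1$ in row $i$. Then $|S_i|=|N|/2$, and $|S_i\sd S_j|\ge6$ for $i\ne j$. For $S\subseteq N$ and $C\subseteq A$, declare $S\cup C$ feasible if $|S|=|N|/2$ and $i\in C$ whenever $S=S_i$.

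Let $S\cup C$ and $S'\cup C'$ be adjacent, so that no other pair of feasible sets has the same sum of characteristic vectors. If $S=S'$, they lie on a face that is a cube, and differ in one element. If $|S\sd S'|\ge4$, there are at least four ways to swap one element of $S\setminus S'$ with one of $S'\setminus S$. At most one swap turns $S$ into some $S_i$, and likewise for $S'$. A remaining swap gives another pair with the same sum, which is impossible.

This leaves $S'=S-s+t$. If $i\in C\sd C'$ and $S_i\notin\{S,S'\}$, moving $i$ to the other set again gives another pair. Moreover, at most one of $S,S'$ is among the $S_i$. So, up to sign, the exchange is $\chi_s-\chi_t$, or it is $\chi_i+\chi_s-\chi_t$ with $s\in S_i$ and $t\notin S_i$.

Each vector of the last kind is an exchange: fixing all elements other than $i,s,t$ as in $S_i\cup A$ leaves a triangle with this edge. Hence the system is unate, and $\sigma(i,s)$ is $1$ for $s\in S_i$ and $-1$ for $s\in N\setminus S_i$.
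\end{proof}

\begin{observation}\label{obs:oracle}
For $|E|\geq2$, a deterministic algorithm that finds minimum cost admissible queries for all unate systems needs at least $2^{|E|-1}$ optimization oracle calls in the worst case.
\end{observation}
\begin{proof}
Fix $e$, use unit costs, and let $I_e=[1,2]$ and $I_f=[-3,3]$ for $f\ne e$. For $\cF=2^E$ we have $T_e=0$, so $e\notin Q^*$. For $S\subseteq E-e$, the system $2^E\setminus\{S\}$ is a twist of a uniform matroid's independent sets, hence unate. There $T_e(0)=0$, while weights $-3$ on $S$ and $3$ elsewhere give $T_e=3$. So $e\in Q^*$. An oracle answer for $2^E$ is also valid for $2^E\setminus\{S\}$ unless the answer is $S$. The algorithm must therefore see every such $S$.
\end{proof}

\section{Stable sets, matchings, and paths}

We now apply the results to graph problems. In a \defi{parity graph}, all induced paths between any two given vertices have lengths of the same parity.

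\begin{theorem}\label{thm:parity}
The stable sets of $G$ are unate if and only if $G$ is a parity graph. In that case minimum cost admissible queries can be found in polynomial time.
\end{theorem}
\begin{proof}
Stable sets $S,S'$ are adjacent exactly when $G[S\sd S']$ is connected~\cite{Chv}. Two vertices $u,v$ in the support of an exchange $d$ are thus joined by an induced path along which $d$ alternates. If it has length $k$, then $d_ud_v=(-1)^k$. Conversely, the two color classes of an induced path give an exchange. This proves the equivalence.

In a parity graph, the signs are given by the parities of distances. These graphs are perfect, so optimal stable sets can be found in polynomial time~\cite{GLS}, and Theorem~\ref{thm:signs} applies.
\end{proof}

If the stable subsets of $A$ form a matroid, then $G[A]$ has no induced three-vertex path, so it is a disjoint union of cliques. Its rank inequality is then a sum of clique inequalities. By Corollary~\ref{cor:down}, the clique and nonnegativity inequalities of a parity graph are box-TDI, which is the theorem of~\cite{DZZ}.

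The next result shows that trees, the case solved in~\cite{DMSV}, are almost the only graphs with unate matchings.

\begin{theorem}
Let $G$ be simple and connected, with at least five vertices. Its matchings are unate if and only if $G$ is an even cycle, or every cycle of $G$ is a triangle with at most one vertex of degree larger than two.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:parity} to the line graph. The condition is that all paths of $G$ with the same two end edges have the same parity. This holds in an even cycle. In the other listed graphs such paths are unique, except for the choice of side on the way to the far edge of a triangle, which does not change the length.

Conversely, the condition fails for two disjoint edges of an odd cycle. It also fails for an edge leaving an even cycle together with a cycle edge disjoint from it. So there is no odd cycle of length at least five, and any even cycle is spanning. A chord of a spanning even cycle would create a shorter cycle of length at least four, which is excluded. Hence $G$ is an even cycle or all its cycles are triangles. In the latter case, suppose that a triangle $abc$ has outside neighbors $a'$ of $a$ and $b'$ of $b$. Then $a'\ne b'$, and the paths $a'abb'$ and $a'acbb'$ violate the condition.
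\end{proof}

For the last two problems, sufficiency is the classical network argument~\cite{Duf,GP}.

\begin{corollary}
Consider the $s$-$t$ paths of an acyclic digraph, or the perfect matchings of a bipartite graph, and assume that every edge is in some solution. The system is unate if and only if the underlying graph has no $K_4$ minor.
\end{corollary}
\begin{proof}
In the bipartite case, orient all edges from one side to the other. In both cases $P=\{x\ge0\mid Ax=b\}$ for the incidence matrix $A$. Since $P$ has a strictly positive point, $L(P)=\ker A$. Necessity follows from Theorem~\ref{thm:faces}. Conversely, the edge directions of $P$ are circuits of $\ker A$, that is, signed cycles, and Duffin's theorem applies.
\end{proof}

\section{Open Questions}

Theorem~\ref{thm:wild} rules out a description of all unate systems by networks, but they may still satisfy a matroid-like exchange axiom. Given feasible sets $S,S'$ and $e\in S\sd S'$, is there always a set $D$ with $e\in D\subseteq S\sd S'$ such that $S\sd D$ and $S'\sd D$ are feasible and $\chi_{S\sd D}-\chi_S$ is coherent? We also do not know whether every integer point of $kP$ is a sum of $k$ vertices of $P$.

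On the algorithmic side, Observation~\ref{obs:oracle} only concerns oracles. Can the thresholds of every unate system be computed in polynomial time from an explicit list of inequalities describing $P$?

\end{document}
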